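# Objective Inconsistency When Federated Clients Decide When to Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedNova removes objective inconsistency by dividing each client's update by its number of local steps. We ask what happens when that number is a stopping time, chosen while the client observes its mini-batches. The division then creates an error floor, even for identical clients. We determine what it costs to remove this floor for $m$ clients, $T$ rounds, and step counts that vary by a factor $R$. On a quadratic model, a server that receives step counts and summed gradients needs $\Theta(R\log m)$ rounds to regain linear speedup, however it aggregates. If individual steps can be weighted, the minimax cost of stopping is only a factor $\Theta(R^{1/T})$ in mean squared error, for $m\ge R^2$. The optimal weights are increments of the logarithm of a discounted step counter. Using them as local learning rates gives LogNova, which stores one scalar per client. On smooth non-convex problems, it achieves under arbitrary stopping rules the leading-order rate that FedNova has for step counts fixed in advance.

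## 1 Introduction

In federated learning [2], clients take several stochastic gradient steps between communication rounds. Wang et al. [1] showed that when the step counts $\tau_i$ differ, FedAvg optimizes a reweighted objective. Their remedy, FedNova, divides the update of client $i$ by $\tau_i$ before averaging.

**Local Steps That Depend on the Data.** The guarantee in [1, Theorem 3] allows any sequence of step counts, but its proof treats them as independent of the gradient noise. That independence fails when a client stops because its loss has stalled [3]. It also fails when a round has a deadline and some mini-batches take longer than others. Recent work combines client-side stopping rules with FedNova's normalization [4]. This raises a question: *how should local updates be normalized when their number is a stopping time?*

**Dividing by a Stopping Time Is Inconsistent.** A stopped sum of noise terms has mean zero, but a stopped average need not. Section 3 shows that this displaces FedNova by order $\sigma/\sqrt{\tau_{\min}}$, where $\sigma^2$ is the noise variance. More clients, more rounds and a smaller learning rate do not help.

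**Matching Bounds on the Cost of a Repair.** Let $R=\tau_{\max}/\tau_{\min}$. Section 4 gives two minimax results.

- For a server that sees only step counts and summed gradients, the optimal squared error is of order $\frac{\sigma^2}{\tau_{\min}T}\big(\frac1m+e^{-\Theta(T/R)}\big)$. During the first $R$ rounds, adding clients gains at most a constant factor.
- Over all algorithms, stopping multiplies the error that FedNova has with data-independent steps by $\Theta(R^{1/T})$, when $m\ge R^2$. So $\Theta(\log R)$ rounds are necessary and sufficient to make the cost a constant.

**Proposed Method LogNova.** Section 5 turns the optimal weights into a local solver. Each weight is fixed before its gradient is seen. Along every sample path, the weights average one per round, up to a bounded lag. Their sum of squares exceeds FedNova's by less than 9%.

## 2 System Model and Prior Work

**Federated Optimization with Stopping Times.** The clients minimize $F=\sum_{i=1}^m p_iF_i$, where $p_i\ge0$ and $\sum_ip_i=1$. In round $t\in\{1,\dots,T\}$, client $i$ starts from the global model $x^{(t)}$ and produces iterates $x_i^{(t,k)}$ for $0\le k\le\tau_i^{(t)}$.

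A possibly randomized *scheduler* sees everything that has happened so far. It either names the next client to take a step or closes the round. The named client then draws a fresh mini-batch. The scheduler is unknown to the algorithm, and its only constraint is
$$1\le\tau_{\min}\le\tau_i^{(t)}\le\tau_{\max},\qquad R:=\tau_{\max}/\tau_{\min}\ge2,$$
where both bounds are integers. This covers early stopping, and it covers deadlines at which the step in progress is completed. Our lower bounds need only clients that stop independently, each by looking at its own samples.

A weight on a step is *predictable* if it is determined before that step's mini-batch is drawn. Suppose the noise $\varepsilon_s$ of step $s$ has conditional mean zero and conditional variance at most $\sigma^2$. For bounded predictable weights $b_s$, orthogonality of martingale differences gives
$$\mathbb E\sum_s b_s\varepsilon_s=0,\qquad \mathbb E\Big\|\sum_s b_s\varepsilon_s\Big\|^2\le\sigma^2\,\mathbb E\sum_s b_s^2. \tag{1}$$

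**The FedNova Baseline.** With SGD at learning rate $\eta$ as the local solver, FedNova sets
$$x^{(t+1)}=x^{(t)}+\tau_{\rm eff}\sum_i p_i\,\frac{x_i^{(t,\tau_i^{(t)})}-x^{(t)}}{\tau_i^{(t)}}.$$
For data-independent steps, its leading error term is $\sqrt{L\Delta\sigma^2V/T}$. Here $L$ is the smoothness constant, $\Delta=F(x^{(1)})-\inf F$, and
$$V=\frac1T\sum_{t=1}^T\sum_{i=1}^m p_i^2\,\mathbb E\frac1{\tau_i^{(t)}}. \tag{2}$$
We use $V$ as the benchmark. Keeping only the first $\tau_{\min}$ steps avoids stopping bias, but can inflate $V$ by a factor $R$.

**Other Treatments of Unequal Work.** FedShuffle [5] scales local learning rates using workloads known in advance. Malenia SGD [6] also divides by each worker's sample count. It is time-optimal under arbitrary computation dynamics, provided that these are independent of the gradient noise [7]. The idea of balancing a client's weight over time appears in work on unknown participation [8] and on asynchronous SGD with fixed speeds [9]. These analyses do not treat step counts that react to the samples being averaged.

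**Optional Stopping in Statistics.** The bias of a stopped average is classical [10]. It has been studied in parallel simulation under a deadline [11] and in bandits [12]. Kirichenko and Grünwald [13] give minimax rates for one stopped stream. Our difficulty comes from averaging many streams with different means, where variances shrink with $m$ and biases do not. Predictable weights are a known remedy for adaptive sampling [14, 15], and we borrow that principle. Our contributions are the two lower bounds, the weights that attain the optimum, and the non-convex guarantee.

## 3 A Case Study of Inconsistency Caused by Stopping

We add noise to the quadratic model of [1]. Let $p_i=1/m$ and $F_i(x)=\frac12(x-\theta_i)^2$ on $\mathbb R$, so that $x^*=\frac1m\sum_i\theta_i$. A stochastic gradient is $x-\xi$. The samples $\xi$ of client $i$ are i.i.d. with mean $\theta_i$ and variance at most $\sigma^2$, where $\sigma>0$.

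**Lemma 1 (Objective Inconsistency in FedNova).** *Let all samples be $\mathcal N(0,\sigma^2)$, so that $x^*=0$. In each round, let a client stop after $\tau_{\min}$ steps if its samples so far in that round have a positive sum, and take $\tau_{\max}$ steps otherwise. For every $m$ and every constant $\tau_{\rm eff}>0$, FedNova satisfies*
$$\lim_{\eta\to0}\lim_{T\to\infty}\mathbb E\,x^{(T)}=\Big(1-\frac1R\Big)\frac{\sigma}{\sqrt{2\pi\tau_{\min}}}.$$
*For FedAvg, the same limit is $0$.*

All proofs are in the appendices. The clients in Lemma 1 are identical, so no reweighting of their objectives can explain the bias. The normalization itself causes it.

## 4 Minimax Theory of Normalization Under Stopping

We stay with the model of Section 3. An *instance* consists of the clients' sample distributions and a scheduler that depends on the samples and on its own randomness. Estimating $x^*$ is equivalent to estimating $\nabla F$ at a fixed model.

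### 4.1 Normalizing at the Server

Let $S_i^{(t)}$ be the sum of client $i$'s samples in round $t$. A *server-side estimator* is any, possibly randomized, function of all the pairs $(\tau_i^{(t)},S_i^{(t)})$. These pairs are what FedNova's messages convey in the limit $\eta\to0$. Let $\mathcal E(m,T)$ be the minimax value of $\mathbb E(\hat x-x^*)^2$ over server-side estimators.

**Theorem 1 (Limits of Server-Side Normalization).** *For an absolute constant $c>0$ and all $m,T\ge1$,*
$$\frac{c\,\sigma^2}{\tau_{\min}T}\Big(\frac1m+e^{-90T/R}\Big)\le\mathcal E(m,T)\le\frac{8\sigma^2}{\tau_{\min}T}\Big(\frac1m+e^{-T/R}\Big).$$
*If $R$ is an integer, the exact exponential rate is*
$$\lim_{T\to\infty}\Big(\inf_m\mathcal E(m,T)\Big)^{1/(2T)}=\frac{R-1}{R+1}.$$

**Discussion.** Clients that take *exactly* $\tau_{\min}$ steps allow an error of $\sigma^2/(m\tau_{\min}T)$. Clients that take *at least* $\tau_{\min}$ steps can make the error larger by a factor of order $m$, even though they report honestly. The proof constructs two populations with different optima whose entire message histories have the same distribution.

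For linear losses, the message model is exact at every learning rate.

**Corollary 1 (A Floor for Every Server Optimizer).** *Let $F_i(x)=-\theta_ix$, with stochastic gradients $-\xi$. Suppose that clients run plain local SGD and that the server must output a point of $[-1,1]$. For all sufficiently large $m$, every server algorithm has worst-case expected excess loss $\Omega\big(\sigma e^{-45T/R}/\sqrt{\tau_{\min}T}\big)$ on that interval.*

### 4.2 Predictable Accumulation Vectors

Wang et al. describe a local solver by the vector $a$ of weights that it puts on a round's gradients. FedNova's normalized vector is $(1/\tau,\dots,1/\tau)$. It has $\|a\|_1=1$ and $\|a\|_2^2=1/\tau$, but it is not predictable. We now give predictable weights that nearly reproduce both norms when summed over rounds.

Fix $\gamma>0$, put $\lambda=e^{-\gamma}$, and drop the client index. Define a discounted step counter by
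$$N^{(0)}=\frac{\tau_{\max}}{1-\lambda},\qquad N^{(t)}=\lambda N^{(t-1)}+\tau^{(t)},$$
and define the weights
$$a_k^{(t)}=\frac1\gamma\log\Big(1+\frac1{\lambda N^{(t-1)}+k}\Big),\qquad 0\le k<\tau^{(t)}. \tag{3}$$

**Lemma 2 (Logarithmic Normalization).** *For every sequence of step counts in $[\tau_{\min},\tau_{\max}]$, the numbers $u^{(t)}=\gamma^{-1}\log(N^{(t)}/N^{(0)})$ lie in $[-\gamma^{-1}\log R,\,0]$, and*
$$\|a^{(t)}\|_1=1+u^{(t)}-u^{(t-1)},\qquad \sum_{t=1}^T\|a^{(t)}\|_2^2\le\Big(\frac{2\sinh(\gamma/2)}\gamma\Big)^2\sum_{t=1}^T\frac1{\tau^{(t)}}.$$

For $\gamma=1$, the factor is $e+e^{-1}-2<1.09$. The total weight then never falls more than $\log R$ behind the number of rounds.

### 4.3 The Price of Stopping

With data-independent steps, FedNova's average $\frac1{mT}\sum_{i,t}S_i^{(t)}/\tau_i^{(t)}$ has squared error at most $\sigma^2V/T$. We therefore define
$$\mathsf{Price}(m,T)=\inf_{\hat x}\ \sup_{\text{instances}}\ \frac{\mathbb E(\hat x-x^*)^2}{\sigma^2V/T}.$$
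Here $V$ is computed for the instance, and $\hat x$ may use every individual sample and step count.

**Theorem 2 (Minimax Price of Stopping).** *Let $\ell=(\log R)/T$. For all $m$ and $T$,*
$$1\le\mathsf{Price}(m,T)\le\inf_{\gamma>\ell}\Big(\frac{2\sinh(\gamma/2)}{\gamma-\ell}\Big)^2\le eR^{1/T}.$$
*The upper bound is achieved by an unbiased estimator built from the weights (3). If $m\ge R^2$, then also $\mathsf{Price}(m,T)\ge cR^{1/T}$ for an absolute constant $c>0$.*

**Discussion.** For $T=1$ and $m\ge R^2$, the price is $\Theta(R)$. Within one round, nothing does essentially better than discarding all but the first $\tau_{\min}$ steps. The gain comes from sharing the normalization across rounds.

Taking $\gamma=\ell+\ell^{1/3}$ shows that the price is $1+O(\ell^{2/3})$ as $\ell\to0$, uniformly in $m$. By Theorem 1, the corresponding price for server-side estimators is unbounded in $m$ for every fixed $T$.

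## 5 LogNova: Federated Averaging with Logarithmic Normalization

LogNova uses (3) with $\gamma=1$ as a local learning rate schedule.

> **Initialize** $N_i=\tau_{\max}/(1-e^{-1})$ for each client. **In each round:**
> 1. Client $i$ sets $x_i\leftarrow x^{(t)}$ and $N_i\leftarrow N_i/e$.
> 2. Until it stops, it repeats $x_i\leftarrow x_i-\eta\log(1+1/N_i)\,g_i(x_i)$ and $N_i\leftarrow N_i+1$.
> 3. The server sets $x^{(t+1)}=\sum_ip_ix_i$.

The server can store the counters and send them with the model, so clients may be stateless. We use the assumptions of [1], together with $\Delta<\infty$.

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Gradient Noise).** Given the past, $g_i(x)$ has mean $\nabla F_i(x)$ and variance at most $\sigma^2$.

**Assumption 3 (Dissimilarity).** For some $\beta\ge1$ and $\kappa\ge0$, we have $\sum_ip_i\|\nabla F_i\|^2\le\beta^2\|\nabla F\|^2+\kappa^2$ everywhere.

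**Theorem 3 (Convergence Under Arbitrary Stopping).** *Let $U=1+\log R$, and define $V'$ as in (2) with $p_i$ in place of $p_i^2$. Under Assumptions 1–3, for every scheduler and every $\eta\le1/(17\beta LU^2)$, LogNova satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x^{(t)})\|^2\le\frac{8\Delta}{\eta T}+9\eta L\sigma^2V+\eta^2L^2\big(1120\,U^2\sigma^2V'+272\,U^4\kappa^2\big).$$

**Linear Speedup.** Take $p_i=1/m$ and write $V=1/(mH)$, so that $H$ is the harmonic mean of the step counts. Tuning $\eta$ gives the rate
$$O\bigg(\sqrt{\frac{L\Delta\sigma^2}{mHT}}+\Big(\frac{L\Delta\,(U\sigma/\sqrt H+U^2\kappa)}{T}\Big)^{2/3}+\frac{L\Delta\beta U^2}{T}\bigg).$$
The first term is FedNova's rate for data-independent steps. It matches the sample lower bound of [16], which already applies when every client takes $H$ steps. The range $R$ enters only through logarithms in the lower-order terms.

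**Removing the Dissimilarity Assumption.** One can instead hold the model fixed for $\lceil\log R\rceil$ rounds and then take one step with the unbiased estimator of Theorem 2.

**Corollary 2 (Arbitrarily Dissimilar Clients).** *Under Assumptions 1 and 2, for every scheduler and $T\ge\lceil\log R\rceil$, this variant with a tuned step size outputs $\hat x$ with*
$$\mathbb E\|\nabla F(\hat x)\|^2=O\bigg(\sqrt{\frac{L\Delta\sigma^2V}{T}}+\frac{L\Delta\log R}{T}\bigg).$$

## 6 Concluding Remarks

When local work depends on the data, it matters whether normalization happens before or after the gradients are summed. After summation, recovering linear speedup takes $\Theta(R\log m)$ rounds. Before summation, one counter per client suffices, and the cost becomes negligible once $T\gg\log R$.

Our results are theoretical, and we report no experiments. Theorem 1 does not cover the extra information that curvature may put into messages at a fixed positive learning rate. We do not know whether the factor $\log R$ in Corollary 2 is necessary. Abandoning a mini-batch after it has been drawn is a form of censoring and lies outside our model.

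---

Throughout the appendices, $n=\tau_{\min}$ and $M=\tau_{\max}$. Both minimax lower bounds use the standard method of comparing two priors [17, Chapter 2].

## A Proof of Lemma 1: Inconsistency of FedNova

A client that starts at $x$ and sees $\xi_1,\dots,\xi_\tau$ moves by
$$-\big(1-(1-\eta)^\tau\big)x+\eta\sum_{k=1}^\tau(1-\eta)^{\tau-k}\xi_k.$$
The samples and $\tau$ are independent of $x$. Hence
$$\mathbb Ex^{(t+1)}=(1-\eta\tau_{\rm eff}\alpha_\eta)\,\mathbb Ex^{(t)}+\eta\tau_{\rm eff}\mu_\eta,$$
where, with $S_k=\xi_1+\dots+\xi_k$, we have $\alpha_\eta\to1$ and $\mu_\eta\to\mathbb E[S_\tau/\tau]$ as $\eta\to0$. For small $\eta$, the recursion converges to $\mu_\eta/\alpha_\eta$. Finally,
$$\mathbb E\frac{S_\tau}\tau=\frac{\mathbb E[S_n;S_n>0]}n+\frac{\mathbb E[S_n;S_n\le0]}M=\Big(\frac1n-\frac1M\Big)\sigma\sqrt{\frac n{2\pi}}.$$
For FedAvg, the same argument gives the limit $\mathbb ES_\tau/\mathbb E\tau=0$. ∎

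## B Proof of Theorem 1: Server-Side Normalization

### B.1 The Upper Bound

We use a decorrelated estimator in the style of [14]. For each client, let $r_0=1$ and
$$w_t=\min\Big\{\frac2{nT},\frac{r_{t-1}}M\Big\},\qquad r_t=r_{t-1}-w_t\tau^{(t)}\ge0.$$
Let $\bar\xi=\sum_tS^{(t)}/\sum_t\tau^{(t)}$. The server averages $\hat\theta=\sum_tw_tS^{(t)}+r_T\bar\xi$ over the clients. We have
$$\hat\theta-\theta=\sum_tw_t\big(S^{(t)}-\tau^{(t)}\theta\big)+r_T(\bar\xi-\theta). \tag{4}$$

Since $\sum_tw_t\tau^{(t)}\le1$, we get $\sum_tw_t^2\tau^{(t)}\le2/(nT)$. By (1), the client average of the first term in (4) has second moment at most $2\sigma^2/(mnT)$.

A round with $w_t=2/(nT)$ lowers $r$ by at least $2/T$, so there are at most $T/2$ such rounds. Every other round multiplies $r$ by at most $1-1/R$. Thus $r_T^2\le e^{-T/R}$. Running means of i.i.d. samples form a reverse martingale, and at least $nT$ samples are drawn. Doob's inequality therefore gives $\mathbb E(\bar\xi-\theta)^2\le4\sigma^2/(nT)$. Combining the two terms with $(y+z)^2\le2y^2+2z^2$ proves the upper bound.

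For the exact rate, use $w_t=2r_{t-1}/(n+M)$ instead. Then $|r_T|\le(\frac{R-1}{R+1})^T$, and the averaged first term of (4) still vanishes in mean square as $m\to\infty$. Hence
$$\inf_m\mathcal E(m,T)\le\frac{8\sigma^2}{nT}\Big(\frac{R-1}{R+1}\Big)^{2T}. \tag{5}$$

### B.2 Two Sample Distributions

For the lower bound, we find one signed measure on messages that two types of client can each produce by a signed mixture of stopping rules.

Identify finite signed measures on $\{0,1,2,\dots\}$ with their generating functions in $z$. Products are convolutions, and inequalities are coefficientwise. Fix an integer $2\le B\le R$ and $\omega\in(0,1]$. Put $h=1/(2B)$ and $q=h/n$.

A sample of type $j\in\{0,1\}$ is $\sigma/\sqrt{3q}$ times an integer with law $\phi_j$, where
$$\phi_0=(2-z)^{-q},\qquad\phi_1=\phi_0\,e^{\omega q(z-1)}.$$
The law $\phi_0$ is negative binomial, with mean $q$ and variance $2q$. The law $\phi_1$ adds an independent Poisson variable of mean $\omega q$. Both types thus have variance at most $\sigma^2$, and their means differ by $\delta$, where
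$$\delta^2=\frac{\omega^2\sigma^2}{6nB}.$$

Group the samples into blocks of $n$, with laws $\Phi_j=\phi_j^n$. Let $X=\Phi_0e^{\omega hz}=e^{\omega h}\Phi_1$ and $b=B-1$. Then
$$D_j:=X-\Phi_j\ge0,\qquad D_1=(1-e^{-\omega h})X\le X/b. \tag{6}$$
We also claim that
$$X^k\le e^{2\omega}\Phi_j^k\qquad(1\le k\le B,\ j=0,1). \tag{7}$$
Put $s=kh\le\frac12$. For $j=1$, the claim follows from $X^k=e^{\omega s}\Phi_1^k$.

For $j=0$, the coefficients $\nu(y)$ of $\Phi_0^k=(2-z)^{-s}$ satisfy $\nu(y-1)/\nu(y)=2y/(s+y-1)$. This ratio equals $2/s\ge4$ at $y=1$ and is at most $4$ for $y\ge2$. So $z^l\Phi_0^k\le\frac{4^l}{2s}\Phi_0^k$ for $l\ge1$, and
$$X^k=e^{\omega sz}\Phi_0^k\le\Big(1+\frac{e^{4\omega s}-1}{2s}\Big)\Phi_0^k\le e^{2\omega}\Phi_0^k.$$
The last step holds because the factor in parentheses increases with $s$.

### B.3 A Signed Message Law Common to Both Types

Let $v_k=\max\{1-k/b,0\}$ and $Q_k=v_kX^k$ for $k\ge0$, and let $Q_{-1}=0$. Define
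$$G_{j,k}=Q_k-\Phi_{1-j}Q_{k-1}\quad(0\le k\le B),\qquad K_k=\Phi_jG_{j,k-1}-G_{j,k}\quad(1\le k\le B).$$
One can think of $G_{j,k}$ as the signed mass that continues after block $k$, and of $K_k$ as the signed mass that stops there. We have $G_{j,0}=1$ and $G_{j,B}=0$. Moreover,
$$K_k=-Q_k+(\Phi_0+\Phi_1)Q_{k-1}-\Phi_0\Phi_1Q_{k-2}$$
*does not depend on $j$*.

The negative parts are small. By (6) and the linearity of $v_k$ on $0\le k\le b$,
$$\begin{aligned}
G_{j,k}&\ge(v_k-v_{k-1})X^k=-X^k/b&&(1\le k\le b),\\
K_1&=\Phi_0+X/b-D_1\ge0,\\
K_k&=\tfrac1bX^{k-1}(D_0+D_1)-v_{k-2}D_0D_1X^{k-2}\ge0&&(2\le k\le b),\\
K_B&=-\tfrac1b\Phi_0\Phi_1X^{B-2}\ge-X^B/b.
\end{aligned}$$
Put $\alpha=e^{2\omega}/b$. By (7), the measures
$$\widetilde G_{j,k}=\frac{G_{j,k}+\alpha\Phi_j^k\mathbf 1_{k<B}}{1+\alpha},\qquad P_{j,k}=\frac{K_k+\alpha\Phi_j^B\mathbf 1_{k=B}}{1+\alpha}$$
are nonnegative. They satisfy $\widetilde G_{j,0}=1$, $\widetilde G_{j,B}=0$, and $\Phi_j\widetilde G_{j,k-1}=\widetilde G_{j,k}+P_{j,k}$.

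Consider the rule that stops after block $k$, at integer sum $y$, with probability
$$\frac{P_{j,k}(y)}{P_{j,k}(y)+\widetilde G_{j,k}(y)}.$$
By induction on $k$, a type-$j$ client following this rule continues with mass $\widetilde G_{j,k}$ and stops with mass $P_{j,k}$. States with a zero denominator are never reached. The client's message therefore has law $P_j=(P_{j,k})_k$.

Let $P_j'$ be the message law of a type-$j$ client that always runs $B$ blocks. With $K=(K_k)_k$, we have shown that
$$K=(1+\alpha)P_j-\alpha P_j'\qquad\text{for both }j=0\text{ and }j=1. \tag{8}$$

### B.4 Two Indistinguishable Populations

Expand the $T$-fold tensor power of (8). Each term is a coefficient times the law of the $T$ messages of a type-$j$ client that uses one of the two rules in each round. The coefficients sum to $1$, and their absolute values sum to $\Lambda=(1+2\alpha)^T$. Grouping them by sign gives
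$$K^{\otimes T}=\tfrac{\Lambda+1}2P_j^+-\tfrac{\Lambda-1}2P_j^-.$$
A type-$j$ client can produce either probability law $P_j^\pm$ by choosing its sequence of rules at random. Equating the expressions for $j=0$ and $j=1$ yields
$$\tfrac{\Lambda+1}{2\Lambda}P_1^++\tfrac{\Lambda-1}{2\Lambda}P_0^-=\tfrac{\Lambda+1}{2\Lambda}P_0^++\tfrac{\Lambda-1}{2\Lambda}P_1^-. \tag{9}$$

Each side of (9) defines a prior on a client's type and rule. Draw all $m$ clients independently from one of these priors. Any server-side estimator has the same law under both, while $\mathbb Ex^*$ differs by $\delta/\Lambda$. So under one prior, $|\mathbb E(\hat x-x^*)|\ge\delta/(2\Lambda)$. For every $m$, it follows that
$$\mathcal E(m,T)\ge\frac{\delta^2}{4\Lambda^2}=\frac{\omega^2\sigma^2}{24nB}\Big(1+\frac{2e^{2\omega}}{B-1}\Big)^{-2T}. \tag{10}$$

Take $\omega=1$ and $B=\min\{\lfloor R\rfloor,30T+1\}$. Since $2e^2<15$, $B\le31T$ and $\lfloor R\rfloor-1\ge R/3$, the right side of (10) is at least $\frac{\sigma^2}{2100\,nT}e^{-90T/R}$.

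We also have $\mathcal E(m,T)\ge\sigma^2/(mnT)$. This is the classical minimax risk for a common Gaussian mean when every client takes $n$ steps. Averaging the two bounds proves the lower bound of the theorem.

For integer $R$, take $B=R$ in (10), let $T\to\infty$, and then let $\omega\to0$. Together with (5), this gives the exact rate. ∎

### B.5 Proof of Corollary 1

A client's update is exactly $\eta S_i^{(t)}$, wherever it starts, so (9) applies. Take $\omega=1$ and $B=\min\{\lfloor R\rfloor,30T+1\}$. Shift all samples by a constant so that the two types have means $\pm\delta/2$. This preserves (9).

Under the two priors, $\bar\theta=\frac1m\sum_i\theta_i$ has mean $\pm\delta/(2\Lambda)$ and variance at most $\delta^2/(4m)$. If $m\ge32\Lambda^2$, Chebyshev's inequality puts $\bar\theta$ within $\delta/(4\Lambda)$ of its mean with probability at least $7/8$.

The output has the same law under both priors. Under one of them, it is therefore zero or opposite in sign to $\mathbb E\bar\theta$ with probability at least $1/2$. The expected excess loss is then at least $\frac38\cdot\frac\delta{4\Lambda}$, and the estimate following (10) completes the proof. ∎

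## C Proof of Lemma 2: Logarithmic Normalization

Put $\bar\tau^{(t)}=(1-\lambda)N^{(t)}$. Then $\bar\tau^{(0)}=M$ and $\bar\tau^{(t)}=\lambda\bar\tau^{(t-1)}+(1-\lambda)\tau^{(t)}\in[n,M]$. This gives the range of $u^{(t)}$. The weights telescope:
$$\|a^{(t)}\|_1=\frac1\gamma\log\frac{N^{(t)}}{\lambda N^{(t-1)}}=1+u^{(t)}-u^{(t-1)}.$$

By Cauchy–Schwarz, $\log^2(1+1/y)=\big(\int_y^{y+1}\frac{ds}s\big)^2\le\frac1y-\frac1{y+1}$. Telescoping again, and using $N^{(T)}\le N^{(0)}$,
$$\gamma^2\sum_{t=1}^T\|a^{(t)}\|_2^2\le\sum_{t=1}^T\Big(\frac1{\lambda N^{(t-1)}}-\frac1{N^{(t)}}\Big)\le\Big(\frac1\lambda-1\Big)\sum_{t=1}^T\frac1{N^{(t)}}=4\sinh^2\!\Big(\frac\gamma2\Big)\sum_{t=1}^T\frac1{\bar\tau^{(t)}}.$$
Convexity gives $1/\bar\tau^{(t)}\le\lambda/\bar\tau^{(t-1)}+(1-\lambda)/\tau^{(t)}$. Summing over $t$ and using $\bar\tau^{(T)}\le\bar\tau^{(0)}$ yields $\sum_t1/\bar\tau^{(t)}\le\sum_t1/\tau^{(t)}$. ∎

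## D Proof of Theorem 2: The Price of Stopping

### D.1 The Upper Bound

Fix $\gamma>\ell$. By Lemma 2, each client's weights total at least $W=T(1-\ell/\gamma)$. Reduce the weight at which the running total first reaches $W$ so that the total is exactly $W$, and set all later weights to zero. The resulting weights $\tilde a$ are predictable and satisfy $0\le\tilde a\le a$.

Let $\hat x=W^{-1}\sum_{i,t,k}p_i\tilde a_{i,k}^{(t)}\xi_{i,k}^{(t)}$. By (1) and Lemma 2, $\hat x$ is unbiased and
$$\mathbb E(\hat x-x^*)^2\le\frac{\sigma^2}{W^2}\Big(\frac{2\sinh(\gamma/2)}\gamma\Big)^2TV=\Big(\frac{2\sinh(\gamma/2)}{\gamma-\ell}\Big)^2\frac{\sigma^2V}T.$$
At $\gamma=\ell+1$, the factor is at most $e^\gamma=eR^{1/T}$.

### D.2 The Hard Populations

Gaussian samples with a common mean and constant step counts give $\mathsf{Price}\ge1$. For the remaining bound, we may therefore assume $\rho:=R^{1/T}\ge128$.

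Put $n_t=\lceil M\rho^{-t}\rceil$ and $q=\rho/(8M)$. Then $n\le n_t\le2M\rho^{-t}<M$ and $q\sum_tn_t\le\frac12$. Type-0 samples equal $0$. Type-1 samples equal $\sigma/\sqrt q$ with probability $q$ and equal $0$ otherwise, so their mean is $\delta=\sigma\sqrt q$.

Every client starts *slow*. In round $t$, a slow client takes $n_t$ steps. It then either stops and stays slow, or turns *fast* and completes $M$ steps in this and all later rounds. Consider three laws for a client's full record of samples and step counts:

- $\mathsf A$: the client has type 1 and stays slow with probability $1/\rho$ at each decision.
- $\mathsf D$: the client has type 1 and stays slow exactly when all $n_t$ samples are zero.
- $\mathsf Z$: the client has type 0 and always stays slow.

Write $\mathsf D=\zeta\mathsf Z+\mathsf D'$, where $\zeta=(1-q)^{\sum_tn_t}\ge\frac12$ and $\mathsf D'$ is the part on which the client turns fast. Let $f=d\mathsf D'/d\mathsf A$.

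The records on which $\mathsf D$ turns fast in round $t$ have $\mathsf D$-probability at most $qn_t$. On these records, $f=\rho^{t-1}/(1-1/\rho)\le2\rho^{t-1}$. Hence
$$\int f^2\,d\mathsf A=\int f\,d\mathsf D'\le\sum_{t=1}^T2\rho^{t-1}qn_t\le\frac T2. \tag{11}$$

Let $\epsilon=1/(2\sqrt{mT})$. Draw the clients independently from one of the two priors
$$\mathsf P_0=(1-\epsilon\zeta)\mathsf A+\epsilon\zeta\mathsf Z,\qquad\mathsf P_1=(1-\epsilon)\mathsf A+\epsilon\mathsf D.$$
Since $m\ge R^2$, we have $\epsilon\le1/R$. Under either prior,
$$\mathbb E\frac1{\tau^{(t)}}\le\frac1M+\frac{\rho^{-t}}{n_t}+\frac\epsilon n\le\frac3M. \tag{12}$$

### D.3 The Testing Argument

We have $\mathsf P_1-\mathsf P_0=\epsilon\big(f-\int f\,d\mathsf A\big)\mathsf A$ and $\mathsf P_0\ge\mathsf A/2$. By (11), $\chi^2(\mathsf P_1\|\mathsf P_0)\le\epsilon^2T=1/(4m)$. The total variation distance between the $m$-fold products is thus at most $\frac12\sqrt{e^{1/4}-1}<0.3$.

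Under prior 1, $x^*=\delta$. Under prior 0, the number of type-0 clients is binomial with mean
$$m\epsilon\zeta\ge\tfrac14\sqrt{\rho^{2T}/T}\ge32.$$
By Chebyshev's inequality, this number is at least half its mean with probability at least $7/8$. In that case $x^*\le\delta(1-\epsilon/4)$.

Consider the test that compares $\hat x$ with $\delta(1-\epsilon/8)$. Its two error probabilities sum to at least $0.7$. So the probabilities of $|\hat x-x^*|\ge\delta\epsilon/8$ under the two priors sum to at least $0.7-\frac18>\frac12$. Under one prior, therefore,
$$\mathbb E(\hat x-x^*)^2\ge\frac{\delta^2\epsilon^2}{256}=\frac{\rho\,\sigma^2}{8192\,mMT}.$$
By (12), the prior average of $\sigma^2V/T$ is at most $3\sigma^2/(mMT)$. Some instance thus has ratio at least $\rho/24576$. ∎

## E Proof of Theorem 3: Convergence of LogNova

### E.1 A Virtual Sequence

With $\gamma=1$, Lemma 2 gives $\|a_i^{(t)}\|_1\le U$ and $|u_i^{(t)}|\le U$. Let $\varepsilon_{i,k}^{(t)}$ denote the gradient noise, and put
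$$\psi_t=\sum_{i,k}p_ia_{i,k}^{(t)}\varepsilon_{i,k}^{(t)},\qquad b_t=\sum_{i,k}p_ia_{i,k}^{(t)}\big(\nabla F_i(x_i^{(t,k)})-\nabla F_i(x^{(t)})\big).$$
The global update is
$$x^{(t+1)}-x^{(t)}=-\eta\Big[\sum_ip_i\big(1+u_i^{(t)}-u_i^{(t-1)}\big)\nabla F_i(x^{(t)})+\psi_t+b_t\Big].$$
As in error-feedback analyses [18], we absorb the lag into a virtual iterate,
$$z_t=x^{(t)}+\eta\sum_ip_iu_i^{(t-1)}\nabla F_i(x^{(t)}).$$
It is determined before round $t$, and $z_1=x^{(1)}$. Substitution gives
$$z_{t+1}-z_t=-\eta\big(\nabla F(x^{(t)})+\psi_t+r_t\big), \tag{13}$$
where
$$r_t=b_t-\sum_ip_iu_i^{(t)}\big(\nabla F_i(x^{(t+1)})-\nabla F_i(x^{(t)})\big).$$

### E.2 Bounding the Remainder

Fix $t$, and define
$$d_i=\max_k\|x_i^{(t,k)}-x^{(t)}\|,\qquad Y_i=\max_k\Big\|\sum_{s<k}a_{i,s}^{(t)}\varepsilon_{i,s}^{(t)}\Big\|,\qquad\Gamma_t=\sum_ip_i\|\nabla F_i(x^{(t)})\|^2,$$
with both maxima over $0\le k\le\tau_i^{(t)}$. On every sample path,
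$$d_i\le\eta\big(U\|\nabla F_i(x^{(t)})\|+ULd_i+Y_i\big).$$
Since $\eta UL\le\frac12$, this implies $d_i^2\le8\eta^2\big(U^2\|\nabla F_i(x^{(t)})\|^2+Y_i^2\big)$. Doob's inequality and (1) give $\mathbb EY_i^2\le4\sigma^2\mathbb E\|a_i^{(t)}\|_2^2$.

Because $\|x^{(t+1)}-x^{(t)}\|\le\sum_ip_id_i$, each of the two terms of $r_t$ has norm at most $UL\sum_ip_id_i$. By Jensen's inequality,
$$\mathbb E\|r_t\|^2\le32\eta^2L^2U^4\,\mathbb E\Gamma_t+128\eta^2L^2U^2\sigma^2\sum_ip_i\mathbb E\|a_i^{(t)}\|_2^2. \tag{14}$$
Also, $y_t:=\nabla F(z_t)-\nabla F(x^{(t)})$ satisfies
$$\|y_t\|^2\le\eta^2L^2U^2\Gamma_t. \tag{15}$$

### E.3 Final Result

Put $v_t=\nabla F(x^{(t)})+r_t$. Predictability gives $\mathbb E\langle\nabla F(z_t),\psi_t\rangle=0$. By smoothness, (13) and $\eta L\le\frac12$,
$$\begin{aligned}
\mathbb E[F(z_{t+1})-F(z_t)]&\le\mathbb E\big[-\eta\langle\nabla F(z_t),v_t\rangle+L\eta^2\|v_t\|^2+L\eta^2\|\psi_t\|^2\big]\\
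&\le\mathbb E\big[-\tfrac\eta2\|\nabla F(z_t)\|^2+\tfrac\eta2\|y_t-r_t\|^2+L\eta^2\|\psi_t\|^2\big]\\
&\le\mathbb E\big[-\tfrac\eta4\|\nabla F(x^{(t)})\|^2+\tfrac{3\eta}2\|y_t\|^2+\eta\|r_t\|^2+L\eta^2\|\psi_t\|^2\big].
\end{aligned}$$
By (14) and (15), the terms containing $\Gamma_t$ total at most $34\eta^3L^2U^4\,\mathbb E\Gamma_t$. Apply Assumption 3 and note that $34\eta^2L^2U^4\beta^2\le\frac18$. Bounding $\psi_t$ by (1), we obtain
$$\frac\eta8\,\mathbb E\|\nabla F(x^{(t)})\|^2\le\mathbb E[F(z_t)-F(z_{t+1})]+34\eta^3L^2U^4\kappa^2+\sigma^2\sum_i\big(L\eta^2p_i^2+128\eta^3L^2U^2p_i\big)\mathbb E\|a_i^{(t)}\|_2^2.$$
Sum over $t$, use $\sum_t\|a_i^{(t)}\|_2^2\le1.09\sum_t1/\tau_i^{(t)}$ from Lemma 2, and divide by $\eta T/8$. ∎

### E.4 Proof of Corollary 2

Let $T_0=\lceil\log R\rceil$, and form $J=\lfloor T/T_0\rfloor\ge T/(2T_0)$ phases of $T_0$ rounds each. In phase $j$, reset the counters and apply the estimator of Appendix D.1 to stochastic gradients at the current model $x_j$.

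That argument uses only (1), so it applies to vectors and conditionally on the past. It gives an unbiased estimate $\hat g_j$ of $\nabla F(x_j)$. Since $R^{1/T_0}\le e$,
$$\sum_{j=1}^J\mathbb E\|\hat g_j-\nabla F(x_j)\|^2\le\frac{e^2\sigma^2TV}{T_0^2}.$$
For $x_{j+1}=x_j-\eta\hat g_j$ with $\eta\le1/L$, smoothness yields
$$\frac1J\sum_{j=1}^J\mathbb E\|\nabla F(x_j)\|^2\le\frac{2\Delta}{\eta J}+\frac{\eta Le^2\sigma^2TV}{JT_0^2}.$$
Optimizing over $\eta\le1/L$ and returning a uniformly random $x_j$ proves the corollary. ∎
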